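\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\eff}{\mathrm{eff}}
\allowdisplaybreaks

\title{Weak Supermodularity and the Price of Budget Balance\\ in Double-Sided Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In a double-sided auction, the Vickrey-Clarke-Groves mechanism can run a deficit, and removing the deficit costs efficiency. We show that the worst-case loss is governed by the supermodularity ratio of Karaca and Kamgarpour. We consider $n$ bidders whose cost functions, of any form and dimension, are drawn independently from known finitely supported distributions. Not trading is feasible, and mechanisms are randomized, Bayesian incentive-compatible and interim individually rational. Suppose the ratio is at least $\gamma\in(0,1)$ at the true costs. Then a subsidy of $\sigma\le 1/\gamma-1$ times the first-best surplus secures the fraction $\sigma^{1-\gamma}/(\gamma^{\gamma}(1-\gamma)^{1-\gamma})-\sigma$ of that surplus, and this curve is exact in the worst case. With no subsidy and fixed $\gamma$, the worst-case fraction is $\Theta((\log n)^{1-1/\gamma})$. If the ratio is instead at least $\gamma$ under all fill-or-kill block bids, the worst case over all $n$ lies between $e^{-2k}/k$ and $ke^{1-k}$, where $k=\lfloor 1/\gamma\rfloor$. We apply these results to exchanges with DC power flow constraints.
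\end{abstract}

\section{Introduction}

A power exchange collects bids from generators and consumers, selects a dispatch that the grid can carry, and settles the payments. Its operator needs truthful bids to find a good dispatch. It also needs the money it collects to cover the money it pays out. These requirements conflict, and a market designer has to know how much surplus the conflict destroys.

The Vickrey-Clarke-Groves (VCG) mechanism is truthful and efficient, and a supermodular market objective keeps its outcome in the core~\cite{kswk}. Since grid constraints generally destroy supermodularity, Karaca and Kamgarpour~\cite{kk} introduced the supermodularity ratio $\gamma$. For reverse auctions, they bounded the gains from shill bidding and from collusion among losers by $1/\gamma-1$ times a change in the objective. They proposed double-sided auctions as the next application, and later showed that an exchange in which trade occurs is never supermodular~\cite[Proposition~3]{core}.

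In an exchange, leaving the core is costly even if nobody colludes, because the operator may lose money. No payment rule avoids this in general: efficiency, Bayesian incentive-compatibility, voluntary participation and budget balance are already incompatible for one buyer and one seller~\cite{ms}. When many parties must agree, almost all of the surplus can be lost~\cite{mp}. The smallest deficit needed for full efficiency in unit-demand markets is studied in~\cite{fiscal}.

Recent work quantifies what survives under budget balance. Deng, Mao, Sivan and Wang~\cite{dmsw} obtained a constant fraction of the first-best surplus in bilateral trade. The optimal fraction is $1/2$~\cite{lqrw}, also in matching markets~\cite{blwz}. The closest result to ours is due to Bergemann, Cai, Wang, Wu and Xu~\cite{bcwwx}, who obtain $1/2$ for multidimensional types with additive values and costs under downward-closed constraints. In these models, an allocation consists of pairwise trades that can be cancelled separately. Electricity markets lack this structure. Their costs are not additive, and in a meshed grid one trade can be feasible only because another relieves a line.

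We ask what can be guaranteed from the supermodularity ratio alone, and give three answers for independent, finitely supported costs and Bayesian incentives. First, given the ratio at the true costs, we find the exact worst-case trade-off between subsidy and efficiency. The factor $1/\gamma-1$ of~\cite{kk} is the endpoint of this curve. Second, under the same hypothesis, the worst-case efficiency of a balanced budget is of order $(\log n)^{1-1/\gamma}$ for $n$ bidders. Third, if the ratio is bounded under all block bids, the guarantee becomes independent of $n$, and it is necessarily exponential in $1/\gamma$. To our knowledge, these are the first guarantees against the first best that depend on the costs and constraints only through the ratio. They do not improve the constant $1/2$ in the markets of~\cite{bcwwx}.

Our mechanisms use the assignment technique of Hartline, Kleinberg and Malekian~\cite{hkm} and Bei and Huang~\cite{bh}, with a randomly reduced supply. The identity behind Proposition~\ref{prop:proxy} can be viewed as a primal counterpart of the exponential clocks of~\cite{bcwwx}. The new steps are the ways in which the ratio is used to keep a coupled market trading when most bidders are unavailable.

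Section~\ref{sec:frame} sets up the market. Section~\ref{sec:main} proves the three guarantees, in Theorems~\ref{thm:curve}, \ref{thm:log} and~\ref{thm:block}. Section~\ref{sec:ex} constructs the matching examples and treats electricity exchanges.

\section{Mechanism framework}\label{sec:frame}

We use the market of~\cite{kk}, with quantities and costs of either sign. There is a central operator and a set of bidders $L=\{1,\dots,n\}$, $n\ge2$. Bidder $l$ has a public set of quantities $\X_l\subseteq\R^t$ containing $0$, and a private cost $c_l:\X_l\to\R$ with $c_l(0)=0$. A negative cost is a value from consumption.

The operator's own cost and all constraints are collected in a function $d:\prod_l\X_l\to\R\cup\{\infty\}$. An allocation $x$ is \emph{feasible} if $d(x)<\infty$. We assume $d(0)=0$, so not trading is feasible. A reverse auction with a fallback supply also has this form once the fallback cost is subtracted.

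A bid is a real function $b_l$ on a set $\hat\X_l\subseteq\X_l$ containing $0$, with $b_l(0)=0$. For a bid profile $\B$ and $S\subseteq L$, the market objective is
\[
J(\B_S)=\min\Big\{\sum_{l\in S}b_l(x_l)+d(x)\;:\;x_l\in\hat\X_l\ (l\in S),\ x_l=0\ (l\notin S)\Big\}.
\]
The \emph{surplus} $W(\B_S)=-J(\B_S)$ is nondecreasing in $S$ and vanishes at $S=\emptyset$. For each true profile $\Cc=\{c_l\}_{l\in L}$ and each $S$, we assume that the minimum is attained and fix a minimizer $x^*(\Cc_S)$.

The true costs are independent across bidders. The cost $c_l$ has a known distribution $f_l$ with finite support $T_l$. Nothing else is assumed about $f_l$, and none of our bounds depends on $|T_l|$. The \emph{first-best surplus} is $\FB=\E\,W(\Cc_L)$, which we assume to be positive.

\subsection{Payment rules and the budget}

In a mechanism, each bidder reports an element of $T_l$. The operator then selects a feasible allocation $x$ and payments $p_l$, possibly at random. The utilities are $u_l=p_l-c_l(x_l)$ and $u_0=-\sum_lp_l-d(x)$, and we require them to have finite expectations.

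A mechanism is \emph{admissible} if the following holds for every bidder and each of its possible costs, when the others report truthfully: the truthful report maximizes its expected utility, and this utility is nonnegative. These are Bayesian incentive-compatibility and interim individual rationality. Under truthful reports, put
\[
U=\E\Big[-\sum_{l\in L}c_l(x_l)-d(x)\Big],\qquad U_0=\E\,u_0=U-\sum_{l\in L}\E\,u_l .
\]
The efficiency that a subsidy $\sigma\ge0$ can buy is
\[
\eff(\sigma)=\sup\{U/\FB\;:\;\text{admissible mechanisms with }U_0\ge-\sigma\,\FB\}.
\]
Budget balance is the case $\sigma=0$. Our upper bounds apply to all these mechanisms. Our lower bounds are attained by mechanisms with $u_0=-\sigma\FB$ in every realization and under every report profile. In particular, no joint misreport extracts additional money from the operator.

\subsection{The supermodularity ratio}

\begin{definition}[\cite{kk}]
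A bid profile $\B$ has supermodularity ratio at least $\gamma$ if
\begin{equation}\label{eq:ratio}
\gamma\sum_{l\in K}\big[W(\B_S)-W(\B_{S\setminus\{l\}})\big]\le W(\B_S)-W(\B_{S\setminus K}),\qquad\forall K\subseteq S\subseteq L .
\end{equation}
\end{definition}

In~\cite{kk}, inequality~\eqref{eq:ratio} is imposed on every bid profile. We need only one of two weaker conditions. A \emph{block bid} for $x_l$ is a fill-or-kill bid, with $\hat\X_l=\{0,x_l\}$ and a price of either sign.
\begin{itemize}
\item[(A$_\gamma$)] Inequality~\eqref{eq:ratio} holds with $K=S$, for every $S$ and every true profile in $\prod_lT_l$.
\item[(B$_\gamma$)] For every feasible $x$, every profile of block bids for $x_1,\dots,x_n$ has ratio at least $\gamma$.
\end{itemize}
Condition (A$_\gamma$) is a self-bounding inequality of the kind studied in~\cite{blm}. Condition (B$_\gamma$) concerns only the function $d$, and places no restriction on the true costs.

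Throughout, $\gamma\in(0,1)$ and $\kappa=1/\gamma$. The VCG mechanism is admissible and gives bidder $l$ the utility $W(\Cc_L)-W(\Cc_{L\setminus\{l\}})$. Under (A$_\gamma$), its deficit is therefore at most $(\kappa-1)W(\Cc_L)$, and $\eff(\kappa-1)=1$. It remains to understand smaller subsidies.

\section{Approximating Efficiency under a Budget}\label{sec:main}

We first reduce the design problem to one with no incentive constraints. For $q\in(0,1)$, let $\nu_q$ be the distribution on $[0,1]$ with $\nu_q([0,\delta])=\delta^{1/(1-q)}$. Direct integration gives, for $\delta\in(0,1]$,
\begin{equation}\label{eq:int}
\int_0^\delta\frac{\nu_q(d\tau)}{\tau}=\frac{\nu_q([0,\delta])}{q\delta},\qquad
\int_\delta^1\frac{\nu_q(d\tau)}{\tau}\le\frac{\ln(1/\delta)}{1-q}.
\end{equation}

\begin{definition}
A \emph{proxy rule} is a random experiment of the following form. Independently for each bidder, draw a label $\tau_l\in[0,1]$ from a distribution $\lambda$, declare the bidder active with probability $\tau_l$, and draw a proxy cost $s_l\sim f_l$ independently of both. Based on these data, select a possibly random allocation $X$ from a finite set of feasible allocations, with $X_l=0$ for all inactive bidders.

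The \emph{value} of the rule is $\E[-\sum_ls_l(X_l)-d(X)]$. The rule is \emph{$q$-calibrated} if
\begin{equation}\label{eq:cal}
\E\big[c(X_l)\one\{s_l=s,\ \tau_l\in I\}\big]=\nu_q(I)\;\E\big[c(X_l)\one\{s_l=s\}\big]
\end{equation}
for all $l\in L$, all $c,s\in T_l$ and all Borel sets $I\subseteq[0,1]$.
\end{definition}

In particular, \eqref{eq:cal} holds if $\tau_l$ has distribution $\nu_q$ given $s_l$ and any nonzero value of $X_l$.

\begin{proposition}\label{prop:proxy}
The following statements hold in every market.
\begin{itemize}
\item[(i)] For each $q$-calibrated proxy rule, there is an admissible mechanism on the same set of allocations for which $qU+(1-q)U_0$ is at least the value of the rule.
\item[(ii)] Suppose that for every $q\in(0,1)$ some $q$-calibrated rule has value at least $q\,\phi(q)\,\FB$, and that these rules use one common finite set of allocations. Then, for every $\sigma\ge0$, there is an admissible mechanism with $u_0\equiv-\sigma\FB$ and
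\[
\frac{U}{\FB}\ge\min\Big\{1,\ \inf_{0<q<1}\Big[\phi(q)+\frac{\sigma}{q}-\sigma\Big]\Big\}.
\]
\end{itemize}
\end{proposition}

The appendix contains the proof. We now combine the proposition with the ratio.

\begin{theorem}\label{thm:curve}
Let $0\le\sigma\le1/\gamma-1$, and define
\[
\Phi_\gamma(\sigma)=\frac{\sigma^{1-\gamma}}{\gamma^{\gamma}(1-\gamma)^{1-\gamma}}-\sigma .
\]
\begin{itemize}
\item[(i)] Every market satisfying \textup{(A$_\gamma$)} has $\eff(\sigma)\ge\Phi_\gamma(\sigma)$.
\item[(ii)] For every $\varepsilon>0$, there is a market with $\eff(\sigma)\le\Phi_\gamma(\sigma)+\varepsilon$ in which $d$ is convex, the true costs are linear, and every profile of continuous convex bids on closed intervals has ratio at least $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $G(r)=\E\,W(\Cc_R)$, where $R$ contains each bidder with probability $r$, independently of the other bidders and of $\Cc$. Differentiating this polynomial and applying (A$_\gamma$) to $S=R$ yields
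\[
rG'(r)=\E\sum_{l\in R}\big[W(\Cc_R)-W(\Cc_{R\setminus\{l\}})\big]\le\kappa\,G(r).
\]
Thus $r^{-\kappa}G(r)$ is nonincreasing on $(0,1]$, and
\begin{equation}\label{eq:thin}
G(r)\ge r^{\kappa}\,\FB .
\end{equation}

Fix $q$ and take $\lambda(d\tau)=q\,\nu_q(d\tau)/\tau$, which has mass one by~\eqref{eq:int}. Each bidder is active with probability $q$, and the label of an active bidder has distribution $\nu_q$. Let $R$ be the set of active bidders, and dispatch their proxies optimally: $X=x^*(s_R)$. This allocation depends on the labels only through $R$, so the rule is $q$-calibrated. Its value is $G(q)$.

By~\eqref{eq:thin}, Proposition~\ref{prop:proxy}-(ii) applies with $\phi(q)=q^{\kappa-1}$. The arithmetic-geometric mean inequality with weights $\gamma$ and $1-\gamma$ gives, for all $q\in(0,1]$,
\[
q^{\kappa-1}+\frac{\sigma}{q}\ge\Big(\frac{q^{\kappa-1}}{\gamma}\Big)^{\gamma}\Big(\frac{\sigma}{q(1-\gamma)}\Big)^{1-\gamma}=\Phi_\gamma(\sigma)+\sigma .
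\]
The case $q=1$ shows that $\Phi_\gamma(\sigma)\le1$, and the claim follows.

(ii) The market is constructed in Section~\ref{sec:tight}.
\end{proof}

The curve $\Phi_\gamma$ rises from $0$ to $1$ and has infinite slope at the origin. For $\gamma=1/2$ it is $2\sqrt\sigma-\sigma$, so a quarter of the worst-case VCG deficit buys three quarters of the surplus. Markets of separately cancellable pairwise trades with additive gains satisfy (A$_{1/2}$). There, randomizing between VCG and the mechanism of~\cite{bcwwx} guarantees $(1+\sigma)/2$, and Theorem~\ref{thm:curve} is stronger for $1/9<\sigma<1$.

Since $\Phi_\gamma(0)=0$, a guarantee for budget balance under (A$_\gamma$) must depend on the size of the market. The next theorem identifies this dependence.

\begin{theorem}\label{thm:log}
Let $\Lambda=1+\ln n$.
\begin{itemize}
\item[(i)] Every market with $n$ bidders satisfying \textup{(A$_\gamma$)} has $\eff(0)\ge\frac{\gamma}{7}\,\Lambda^{1-1/\gamma}$.
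\item[(ii)] For fixed $\gamma$ and all sufficiently large $n$, there is a market with $n$ bidders, of the kind described in Theorem~\ref{thm:curve}-(ii), with $\eff(0)\le\frac{e}{\gamma}\,\Lambda^{1-1/\gamma}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:proxy}-(ii), it suffices to find, for each $q$, a $q$-calibrated rule of value at least $q\frac\gamma7\Lambda^{1-\kappa}\FB$ that uses only allocations of the form $x^*(s_R)$. Put
\[
\alpha_1=\frac{1-\gamma}{\ln n},\qquad \alpha_2=\gamma q .
\]
If $\alpha_2>\alpha_1$, then $q>(\kappa-1)/\Lambda$. The rule of Theorem~\ref{thm:curve} then suffices, because $q^{\kappa-1}\ge(\kappa-1)^{\kappa-1}\Lambda^{1-\kappa}\ge e^{-1/e}\Lambda^{1-\kappa}$. From now on, assume $\alpha_2\le\alpha_1$.

Bidders with very small labels are rarely active, so we build a rule that never needs more than one of them. Let $\delta=n^{-(1-q)}$, so that $\nu_q([0,\delta])=1/n$. On $(0,1]$, take
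\[
\lambda(d\tau)=\big(\alpha_1\one\{\tau>\delta\}+\alpha_2\one\{\tau\le\delta\}\big)\frac{\nu_q(d\tau)}{\tau}.
\]
By~\eqref{eq:int}, its mass is at most $\alpha_1\ln n+\alpha_2/q=1$. Place the remaining mass at $0$. Call an active bidder \emph{ordinary} if its label exceeds $\delta$, and \emph{exceptional} otherwise. A bidder is ordinary with probability $\rho_1=\alpha_1(1-1/n)$ and exceptional with probability $\rho_2=\alpha_2/n$. Within each class, its label follows $\nu_q$ conditioned on the corresponding interval.

Let $R$ be the set of active bidders. If exactly one of them is exceptional, we \emph{clear} $R$, meaning that $X=x^*(s_R)$. If $R\ne\emptyset$ and none is exceptional, we clear $R$ with probability $(n-|R|)\rho_2/\rho_1$, which is at most $\alpha_2/\alpha_1\le1$. In all other cases, $X=0$.

For a fixed nonempty set $R$, write $\omega(R)=\rho_2\rho_1^{|R|-1}(1-\rho_1-\rho_2)^{n-|R|}$. For each $l\in R$, the probability that $R$ is cleared with $l$ exceptional is $\omega(R)$. The probability that it is cleared with no exceptional bidder is $(n-|R|)\omega(R)$. Hence $R$ is cleared with probability $n\omega(R)$, and given this event each member is exceptional with probability exactly $1/n$. Its label then has distribution $\nu_q$, independently of the proxies. The rule is therefore $q$-calibrated.

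By~\eqref{eq:thin} and $(1-\rho_2)^n\ge1-\alpha_2$, its value is
\[
\sum_{R\neq\emptyset}n\omega(R)\,\E\,W(\Cc_R)=\frac{\alpha_2}{\rho_1}(1-\rho_2)^n\,G\Big(\frac{\rho_1}{1-\rho_2}\Big)\ge q\gamma(1-\alpha_2)\rho_1^{\kappa-1}\FB .
\]
Since $\Lambda\le n$, we have $\rho_1\ge(1-\gamma)/\Lambda$. Moreover, $(1-\gamma)^{\kappa-1}\ge1/e$. Finally, adding $\alpha_2\le\gamma$ and $\alpha_2\ln n\le1-\gamma$ gives $\alpha_2\le1/\Lambda$, so $1-\alpha_2\ge0.4>e/7$. These three estimates prove the claim.

(ii) See Section~\ref{sec:tight}.
\end{proof}

Thus a bound on the ratio under all convex bids cannot give a guarantee independent of $n$. A bound under block bids can. The difficulty is that (B$_\gamma$) does not supply a list of small trades that can be cancelled independently. We instead grow the allocation at random, revealing very little about who is active.

\begin{theorem}\label{thm:block}
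Let $k=\lfloor1/\gamma\rfloor$.
\begin{itemize}
\item[(i)] Every market satisfying \textup{(B$_\gamma$)} has $\eff(0)\ge e^{-2k}/k$, for any number of bidders.
\item[(ii)] If $k\ge2$, then for every $\varepsilon>0$ some market satisfying \textup{(B$_\gamma$)} has $\eff(0)\le ke^{1-k}+\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $q$. We construct a $q$-calibrated rule in four steps.

\emph{(1) Colors.} Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_k$ of $\nu_q$-measure $1/k$. To draw a label, choose $j$ uniformly and sample from the distribution on $I_j$ proportional to $\nu_q(d\tau)/\tau$. The \emph{color} $\zeta_l$ is $j$ if bidder $l$ is active with $\tau_l\in I_j$, and $0$ if it is inactive. Given color $j\ge1$, the label follows $\nu_q$ conditioned on $I_j$.

Write $\rho_j=\Pr[\zeta_l=j]$, so that $k\rho_j\le1$ is the mean of a label drawn from $I_j$. For $j\ge2$ this mean is at least $((j-1)/k)^{1-q}\ge(j-1)/k$. For $j=1$ it equals $qk^{-(1-q)}\ge q/k$, by~\eqref{eq:int}. Stirling's inequality gives
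\begin{equation}\label{eq:p}
p:=k!\prod_{j=1}^k\rho_j\ \ge\ \frac qk\Big(\frac{k!}{k^k}\Big)^2\ \ge\ 2\pi q\,e^{-2k}.
\end{equation}
A \emph{pattern} on a set $g$ of at most $k$ bidders is an injection $\omega:g\to\{1,\dots,k\}$. There are $(k)_{|g|}=k!/(k-|g|)!$ patterns. Since $k\rho_j\le1$ and $(k)_{|g|}/k^{|g|}\ge k!/k^k$, each of them satisfies
\begin{equation}\label{eq:pattern}
(k)_{|g|}\,\Pr[\zeta_g=\omega]\ge p .
\end{equation}

\emph{(2) Small extensions.} Condition on the proxies $s$, which are independent of the colors. Let $x=x^*(s_L)$ and $Q=\{l:x_l\ne0\}$. For $Y\subseteq Q$, let $x^Y$ agree with $x$ on $Y$ and vanish elsewhere, and put $D(Y)=d(x^Y)$. Fix $Y$ with $D(Y)<\infty$. An \emph{extension} is a nonempty set $g\subseteq Q\setminus Y$ for which $\Delta(g):=D(Y\cup g)-D(Y)$ is finite. We claim that there are weights $\mu^Y_g\ge0$ on the extensions of size at most $k$ such that
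\begin{equation}\label{eq:mu}
\sum_{g\ni l}\mu^Y_g=1\quad(l\in Q\setminus Y),\qquad\sum_g\mu^Y_g\Delta(g)\le D(Q)-D(Y).
\end{equation}

The claim is trivial if $Y=Q$. Otherwise, weight one on $Q\setminus Y$ satisfies~\eqref{eq:mu}, apart from the size restriction. By induction on size, it suffices to show that every extension $g$ with $|g|>k$ has a fractional partition into extensions $g'\subsetneq g$ of total cost at most $\Delta(g)$.

Suppose that it has none. The dual of the minimum-cost fractional partition problem is feasible, so linear programming duality yields $v\in\R^g$ with
\[
\sum_{l\in g'}v_l\le\Delta(g')\ \text{ for all extensions }g'\subsetneq g,\qquad \epsilon:=\sum_{l\in g}v_l-\Delta(g)>0 .
\]
Let each $l\in g$ submit a block bid for $x_l$ at price $-v_l$. Give the blocks of $Y$ prices so negative that all of them are accepted in every market $S$ with $Y\subseteq S\subseteq Y\cup g$. This is possible because $x^Y$ is feasible. Then $W(\B_S)=W(\B_Y)$ for $Y\subseteq S\subsetneq Y\cup g$, whereas $W(\B_{Y\cup g})=W(\B_Y)+\epsilon$. Inequality~\eqref{eq:ratio} with $S=Y\cup g$ and $K=g$ gives $\gamma|g|\epsilon\le\epsilon$. This contradicts $|g|>k$ and proves the claim.

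\emph{(3) Random growth.} Set $h=p/(5kn)$ and $Y_0=\emptyset$, and perform $n$ rounds. After the history $\mathcal H=(Y_0,\dots,Y_i)$, define
\[
\theta(g,\omega)=\frac{h\,\mu^{Y_i}_g}{(k)_{|g|}\,\Pr[\zeta_g=\omega\mid\mathcal H]}
\]
for every extension $g$ of $Y_i$ of size at most $k$ and every pattern $\omega$ on $g$. Set $\theta(g,\omega)=0$ for colorings that are not patterns. With probability $\theta(g,\zeta_g)$, let $Y_{i+1}=Y_i\cup g$, these events being disjoint for different $g$. With the remaining probability, let $Y_{i+1}=Y_i$.

To see that this is well defined, we prove by induction on the round that
\begin{equation}\label{eq:post}
\Pr[\zeta_g=\omega\mid\mathcal H]\ge\tfrac12\Pr[\zeta_g=\omega]
\end{equation}
for all such $g,\omega$ and every history of positive probability. In a round where~\eqref{eq:post} holds, \eqref{eq:pattern} gives $0\le\theta(g,\omega)\le2\mu_g^{Y_i}/(5kn)$. The weights sum to at most $n$, so $\sum_g\theta(g,\zeta_g)\le2/5$.

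Suppose that~\eqref{eq:post} held in all earlier rounds. The likelihood $\Pr[\mathcal H\mid\zeta]$ is a product with one factor for each of them. Change the colors of at most $k$ bidders in $Q\setminus Y_i$. The factor of a round in which a set was added does not change, since that set lies in $Y_i$. The factor of any other round is at least $3/5$. It changes by at most $2/(5n)$, because by~\eqref{eq:mu} the sets meeting the changed bidders have total weight at most $k$. The likelihood thus changes by a factor of at most $(1+2/(3n))^n\le e^{2/3}<2$. The colors are independent, so Bayes' rule gives~\eqref{eq:post}.

\emph{(4) Calibration and value.} Given $\mathcal H$, the set $g$ is added with pattern $\omega$ with probability exactly $h\mu_g^{Y_i}/(k)_{|g|}$. Hence, for each $j\ge1$, each bidder in $Q\setminus Y_i$ is added with color $j$ with probability $h/k$. With $\eta=1-(1-h)^n$, we obtain
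\[
\Pr[l\in Y_n,\ \zeta_l=j]=\eta/k\qquad(l\in Q,\ 1\le j\le k).
\]
Inactive bidders are never added, and $X=x^{Y_n}$ is feasible. Given $l\in Y_n$, the label has distribution $\nu_q$, so the rule is $q$-calibrated.

By~\eqref{eq:mu}, $\E[D(Q)-D(Y_{i+1})\mid\mathcal H]\ge(1-h)(D(Q)-D(Y_i))$. Iterating from $D(\emptyset)=0$ gives $\E\,D(Y_n)\le\eta D(Q)$. The value conditional on $s$ is therefore at least $\eta W(s_L)$, and the value of the rule is at least $\eta\FB$. Finally, $p\le1$ and~\eqref{eq:p} imply
\[
\eta\ge1-e^{-p/(5k)}\ge\frac{p}{6k}\ge q\,\frac{e^{-2k}}{k}.
\]
Proposition~\ref{prop:proxy}-(ii) completes the argument.

(ii) See Section~\ref{sec:tight3}.
\end{proof}

\section{Examples and Applications}\label{sec:ex}

Both hard examples use the standard bound on information rents~\cite{myerson}. Suppose $c_l(x_l)=-v_lx_l$, where $v_l$ takes the values $w_1<\dots<w_N$. Let $\bar x(j)$ be the expected allocation after the report $w_j$. A bidder with value $w_{j+1}$ can report $w_j$, so its expected utility exceeds that of value $w_j$ by at least $(w_{j+1}-w_j)\bar x(j)$. The lowest value has nonnegative utility. Hence every admissible mechanism satisfies
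\begin{equation}\label{eq:rent}
\E\,u_l\ge\sum_{j<N}\Pr[v_l>w_j]\,(w_{j+1}-w_j)\,\bar x(j).
\end{equation}

\subsection{A shared-capacity market for Theorems~\ref{thm:curve} and~\ref{thm:log}}\label{sec:tight}

Let $\X_l=\R_+$, and suppose that the operator must buy capacity for the largest allocation:
\[
d(x)=D(\max_lx_l),\qquad D(y)=(\kappa-1)\,y^{1/(1-\gamma)} .
\]
This is an excludable public good with convex cost. We pair it with equal-revenue values, which are also used for lower bounds in cost sharing~\cite{dmrs}.

\emph{The ratio.} Take continuous convex bids on closed intervals, and let $F_l(y)=\max\{-b_l(x_l):x_l\in\hat\X_l,\ x_l\le y\}$. This function is concave and nondecreasing, with $F_l(0)=0$. With $F_S=\sum_{l\in S}F_l$, we have $W(\B_S)=\max_{y\ge0}[F_S(y)-D(y)]$.

Fix $K\subseteq S$ and a maximizer $y$ for $S$. If $y=0$, both sides of~\eqref{eq:ratio} vanish. Otherwise, $F_K$ and $F_{S\setminus K}$ have supergradients $a_1,a_2\ge0$ at $y$ with $a_1+a_2=D'(y)$. The function $F_{S\setminus K}-D$ is then nonincreasing beyond $y$. Moving from $y$ to $y'\le y$ raises it by at most
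\[
D(y)-D(y')-a_2(y-y')\le\frac{a_1}{D'(y)}\big[D(y)-D(y')\big]\le(1-\gamma)a_1y\le(1-\gamma)F_K(y).
\]
Here we used convexity of $D$, the identity $D(y)=(1-\gamma)yD'(y)$, and concavity of $F_K$, in this order. It follows that $W(\B_S)-W(\B_{S\setminus K})\ge\gamma F_K(y)$. Removing a single bidder $l$ loses at most $F_l(y)$, so~\eqref{eq:ratio} holds.

\emph{The costs.} Let $N=\lfloor n/\ln n\rfloor$, $H_N=\sum_{j\le N}1/j$ and $\delta=\kappa/(nH_N)$. Take $c_l(x_l)=-v_lx_l$, where $v_l\in\{\delta,2\delta,\dots,N\delta\}$ and $\Pr[v_l\ge j\delta]=1/j$. Define
\[
A=\sum_lv_l,\qquad A'=\sum_lv_l\one\{v_l=N\delta\}.
\]
Both $A$ and $H_NA'$ have mean $\kappa$. They are sums of independent nonnegative terms bounded by $\kappa N/n$, which tends to zero. Their variances therefore tend to zero and their exponential moments stay bounded, so both converge to $\kappa$ in $L^\kappa$. Since $W(\Cc_L)=(A/\kappa)^\kappa$ and $H_N\sim\ln n$,
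\[
\FB\to1,\qquad\|A\|_\kappa\to\kappa,\qquad\|A'\|_\kappa\sim\kappa/\ln n .
\]

\emph{The bounds.} Consider any admissible mechanism. For $j<N$ we have $\Pr[v_l>j\delta]=j\Pr[v_l=j\delta]$, so~\eqref{eq:rent} reads $\E\,u_l\ge\E[v_lx_l\one\{v_l<N\delta\}]$. With $Z=\max_lx_l$, this gives $U_0\le\E[A'Z-D(Z)]$. Also, $U\le\E[AZ-D(Z)]$. Define $r\ge0$ by $\E\,Z^{1/(1-\gamma)}=r^\kappa$. H\"older's inequality yields
\begin{equation}\label{eq:holder}
U\le\|A\|_\kappa\,r^{\kappa-1}-(\kappa-1)r^\kappa,\qquad U_0\le\|A'\|_\kappa\,r^{\kappa-1}-(\kappa-1)r^\kappa .
\end{equation}

If $U_0\ge-\sigma\FB$, the second inequality forces $r\le r_\sigma+o(1)$, uniformly over mechanisms, where $r_\sigma=(\sigma/(\kappa-1))^\gamma\le1$. The function $\kappa r^{\kappa-1}-(\kappa-1)r^\kappa$ increases on $[0,1]$ and equals $\Phi_\gamma(\sigma)$ at $r_\sigma$. The first inequality thus gives $\eff(\sigma)\le\Phi_\gamma(\sigma)+o(1)$, which proves Theorem~\ref{thm:curve}-(ii).

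If $U_0\ge0$, then~\eqref{eq:holder} gives $r\le\|A'\|_\kappa/(\kappa-1)$, and so
\[
\eff(0)\le(1+o(1))\,\kappa\Big(\frac{\kappa}{\kappa-1}\Big)^{\kappa-1}\Lambda^{1-\kappa}.
\]
Since $(\kappa/(\kappa-1))^{\kappa-1}<e$, this proves Theorem~\ref{thm:log}-(ii).

\subsection{A joint project for Theorem~\ref{thm:block}}\label{sec:tight3}

This example quantifies the familiar difficulty of unanimous agreement~\cite{mp}. For $k=2$, it recovers the bound $2/e$ of~\cite{bm}.

There are $k$ bidders. The only feasible allocations are $0$ and $(1,\dots,1)$, and the latter costs the operator an integer amount $T$. By monotonicity of $W$, any profile with $k$ bidders has ratio at least $1/k\ge\gamma$, as in~\cite[Theorem~2]{kk}. Fix an integer $m\ge1$ and let $\theta=m/(m+1)$. The values satisfy $v_l\in\{0,\dots,N\}$ and $\Pr[v_l\ge j]=\theta^j$.

By~\eqref{eq:rent}, $\E\,u_l\ge m\,\E[x_l\one\{v_l<N\}]$. With $A=\sum_lv_l$, the constraint $U_0\ge0$ implies
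\[
U\le U+(k-1)U_0\le\E\big[k(A-T)-(k-1)m\,|\{l:v_l<N\}|\big]_+ .
\]
As $N\to\infty$, dominated convergence shows that the ratio of this bound to $\FB$ tends to
\[
k\,\frac{\E[A-T-(k-1)m]_+}{\E[A-T]_+},
\]
where $A$ is now negative binomial. Since $\Pr[A=j+1]/\Pr[A=j]\to\theta$, the last expression tends to $k\theta^{(k-1)m}$ as $T\to\infty$. This tends to $ke^{1-k}$ as $m\to\infty$, which proves Theorem~\ref{thm:block}-(ii).

\subsection{Exchanges with DC power flow models or discrete lots}

In standard exchange models, the hypotheses can be verified by classical decomposition arguments.

\begin{proposition}\label{prop:grid}
In (i) and (ii), let the sets $\X_l$ be convex, and let $d(x)=D(\sum_lM_lx_l)$ for matrices $M_l\in\R^{m\times t}$ and a convex function $D:\R^m\to\R\cup\{\infty\}$.
\begin{itemize}
\item[(i)] If the true costs are convex, then \textup{(A$_\gamma$)} holds with $\gamma=1/(m+1)$.
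\item[(ii)] If the true costs are linear, then $\eff(0)\ge2\pi e^{-2(m+1)}$.
\item[(iii)] Let $\X_l\subseteq\mathbb Z\cap[-N,N]$ for an integer $N\ge1$. Let $d(x)=0$ if $\sum_lx_l=0$, and $d(x)=\infty$ otherwise. Then \textup{(B$_\gamma$)} holds with $\gamma=1/(2N)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $x=x^*(\Cc_S)$. Consider the cone of all $(y,\mu)\in\R^S_+\times\R_+$ with $\sum_ly_lM_lx_l=\mu\sum_lM_lx_l$. Its extreme rays have at most $m+1$ nonzero coordinates. Write the all-ones vector as a finite sum of vectors $(y^g,\mu^g)$ on extreme rays, and put
\[
w_g=-\sum_ly^g_lc_l(x_l)-\mu^gd(x),\qquad\text{so that}\qquad\sum_gw_g=W(\Cc_S).
\]
If $(y,\mu)$ is the sum of a subfamily, then by convexity the allocation $(y_lx_l)_l$ is feasible, and its surplus is at least the sum of the corresponding $w_g$. Omitting one term and using the optimality of $x$ shows that $w_g\ge0$. Omitting all terms with $y_l^g>0$ shows that the removal of bidder $l$ loses at most the sum of those $w_g$. Each term is counted for at most $m+1$ bidders, which gives (A$_\gamma$).

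(ii) Use the colors of Theorem~\ref{thm:block} with $k=m+1$, and decompose $x^*(s_L)$ as in (i). Suppose that the $j$ bidders in the support of $y^g$ show a pattern $\omega$. Then include term $g$ with probability $p/((k)_j\Pr[\omega])$, which is at most one by~\eqref{eq:pattern}. If they show no pattern, omit it. Each term is included with probability $p$, and given its inclusion, each of its bidders has a uniform color in $\{1,\dots,k\}$. Linearity of the costs gives~\eqref{eq:cal}, and the value is at least $p\,\FB$. Apply~\eqref{eq:p} and Proposition~\ref{prop:proxy}-(ii).

(iii) Given block bids, let $R$ and $R'$ be optimal sets of accepted nonzero blocks for $S$ and $S\setminus K$. The numbers $x_l$ for $l\in R\setminus R'$ and $-x_l$ for $l\in R'\setminus R$ sum to zero. Split them into minimal zero-sum groups. Order a group by taking a positive term when the running sum is nonpositive, and a negative term otherwise. The running sums lie in $(-N,N]$ and are distinct by minimality, so the group has at most $2N$ members.

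Starting from $R$ and reversing the acceptance decisions of one group $g$ preserves feasibility and loses some $w_g\ge0$. These losses sum to $W(\B_S)-W(\B_{S\setminus K})$. Removing a bidder in $K\cap R$ loses at most the $w_g$ of its group, and removing a bidder outside $R$ loses nothing. This proves~\eqref{eq:ratio}.
\end{proof}

A single-period exchange on a connected DC network with $\ell$ limited lines has one balance equation and $\ell$ monitored flows, so $m=\ell+1$. Assume that all injections come from bidders. For arbitrary convex true costs, Theorem~\ref{thm:log} then gives
\[
\eff(0)\ge\frac{1}{7(\ell+2)(1+\ln n)^{\ell+1}},
\]
whatever the topology, reactances, limits and cost distributions. For linear costs, the guarantee $2\pi e^{-2(\ell+2)}$ is also independent of $n$. In a single-bus exchange with lots of at most $N$ units, Theorem~\ref{thm:block} gives $\eff(0)\ge e^{-4N}/(2N)$ for arbitrary nonconvex costs, including start-up costs.

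\section{Conclusion}

The supermodularity ratio was introduced to bound manipulations of the VCG mechanism. We showed that, for independent and finitely supported costs, it also governs the worst-case performance of the best Bayesian mechanism under a budget. A bound on the ratio at the true costs determines the trade-off between subsidy and efficiency exactly. It also determines the efficiency of a balanced budget up to a factor depending only on $\gamma$. A bound under block bids removes the dependence on the number of bidders.

Our mechanisms require the cost distributions, and we make no claim about their running time. They fix the operator's balance under every joint misreport, but colluders may still gain at the expense of other bidders. It remains open whether the logarithmic factor is needed for convex costs on a DC network, and what the exact exponent in Theorem~\ref{thm:block} is.

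\appendix
\section{Proof of Proposition~\ref{prop:proxy}}

\begin{proof}
(i) Fix a bidder $l$. For $c,s\in T_l$, let $w(c,s)=-\E[c(X_l)\mid s_l=s]$. A bidder is active with label in $d\tau$ with probability $\tau\lambda(d\tau)$, and inactive bidders incur no cost. Thus~\eqref{eq:cal} states that
\[
-\E[c(X_l)\mid\tau_l=\tau,\ l\text{ active},\ s_l=s]\;\tau\lambda(d\tau)=w(c,s)\,\nu_q(d\tau).
\]
If $w\equiv0$, these conditional expectations vanish almost everywhere. We then ignore the bidder's report, draw its activity and proxy as in the rule, and pay it nothing. Such a bidder contributes zero to both sides of the desired inequality. Otherwise, $\nu_q(d\tau)=\psi(\tau)\,\tau\lambda(d\tau)$ for some $\psi\ge0$ with $\psi(0)=0$. For $\lambda$-almost every $\tau>0$,
\begin{equation}\label{eq:interim}
-\E[c(X_l)\mid\tau_l=\tau,\ l\text{ active},\ s_l=s]=\psi(\tau)\,w(c,s).
\end{equation}

For $\tau\in[0,1]$, consider the assignment problem
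\[
V(\tau)=\max_{z\ge0}\Big\{\sum_{c,s}z(c,s)w(c,s)\;:\;\sum_cz(c,s)=\tau f_l(s)\ \ \forall s,\quad\sum_sz(c,s)\le f_l(c)\ \ \forall c\Big\}.
\]
Its dual minimizes $\sum_cf_l(c)r(c)+\tau\sum_sf_l(s)P(s)$ subject to $r\ge0$ and $r(c)+P(s)\ge w(c,s)$. The function $V$ is continuous, concave and piecewise linear, with $V(0)=0$. The diagonal assignment shows that $V(1)\ge-\E\,s_l(X_l)$. Choose optimal solutions $z_\tau$ that are piecewise linear in $\tau$, and optimal dual solutions $(r_\tau,P_\tau)$ that are piecewise constant. Except at finitely many points, $V'(\tau)=\sum_sf_l(s)P_\tau(s)$.

The mechanism treats the bidders independently, as follows. It draws $\tau_l=\tau$ from $\lambda$. After the report $c$, the bidder becomes active with proxy $s$ with probability $z_\tau(c,s)/f_l(c)$, and is then charged $\psi(\tau)P_\tau(s)$. With the remaining probability it is inactive, is charged nothing, and receives a fresh proxy from $f_l$. The allocation is selected by the proxy rule. Under truthful reports, the labels, activities and proxies have exactly the joint distribution prescribed by the rule.

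Let the others be truthful, and condition on $\tau_l=\tau$. By~\eqref{eq:interim}, a bidder with true cost $c$ that is active with proxy $s$ has expected utility
\[
\psi(\tau)\big[w(c,s)-P_\tau(s)\big]\le\psi(\tau)r_\tau(c).
\]
An inactive bidder has utility $0\le\psi(\tau)r_\tau(c)$. By complementary slackness, every assignment that the truthful report can produce attains this bound. The mechanism is therefore admissible.

The bidder's expected value $-\E\,c_l(X_l)$ is $\int\psi V\,d\lambda=\int V(\tau)\,\nu_q(d\tau)/\tau$. Its expected charge is $\int\psi(\tau)\tau V'(\tau)\,\lambda(d\tau)=\int V'\,d\nu_q$. With $\beta=q/(1-q)$, the density of $\nu_q$ is $\tau^\beta/(1-q)$. Hence $q$ times the value plus $1-q$ times the charge equals
\[
\int_0^1\big[\beta\tau^{\beta-1}V(\tau)+\tau^\beta V'(\tau)\big]\,d\tau=V(1)\ge-\E\,s_l(X_l).
\]
Summing over the bidders and subtracting $\E\,d(X)$ proves (i).

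(ii) Add $0$ and all first-best allocations to the common finite set. A mechanism on this set is described by its allocation probabilities and expected payments at each report profile. Admissibility is a finite system of linear inequalities in these variables. Maximizing $U$ subject to admissibility and $U_0\ge-\sigma\FB$ is thus a linear program. It is feasible, by not trading, and bounded by $\FB$.

By duality, there is $\xi\ge0$ such that its optimal value equals the maximum of $U+\xi(U_0+\sigma\FB)$ over admissible mechanisms on this set. If $\xi=0$, the VCG mechanism shows that this value is $\FB$. Otherwise, apply (i) with $q=1/(1+\xi)$. The value is then at least $[\phi(q)+(1/q-1)\sigma]\FB$.

It remains to make $u_0$ constant, which is a standard step for independent types~\cite{bn}. In an optimal mechanism, let $E=u_0+\sigma\FB$ be the realized excess. Its mean $\bar E$ under truthful reports is nonnegative. Let $E_1$ be its conditional mean given the report of bidder~1, with the others truthful. Pay bidder~1 the additional amount $E-E_1+\bar E$, and bidder~2 the additional amount $E_1-\bar E$. These amounts sum to $E$, so the operator's utility becomes $-\sigma\FB$ identically. Whatever the recipient reports, their expectations are $\bar E$ and $0$, respectively. Admissibility and $U$ are therefore preserved.
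\end{proof}

\end{document}
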